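# Stage Complexity of Classifier-Free Guidance in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Shi and Gu (2026) describe Classifier-Free Guidance (CFG) on a Gaussian mixture as three successive stages: a trajectory drifts toward the mean, selects a mode, and concentrates there. We determine how far this description extends to $K$ modes, in the same model, by counting how often a trajectory commits to one mode and later commits to another. Without guidance, the expected count is $O(\log K)$ for every mixture. With any guidance weight above one, it can be $2^{K/2-1}$ with probability arbitrarily close to one. Such examples require extreme scales. For fixed component variance, bounded dimension and polynomially bounded means, the worst case is quadratic in $K$, with sharp leading constant $1/2$. The quadratic lower bound also holds for interval guidance and low–high–low schedules. Among piecewise analytic schedules exactly one explicit family avoids it, and for that family the count is at most nearly linear.

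## 1 Introduction

Classifier-Free Guidance (Ho & Salimans, 2021) is the usual way to strengthen conditioning in a diffusion model. The guided flow does not reverse the noising process, so its theory relies largely on descriptions of individual trajectories. These descriptions are also used to decide when guidance should be strong.

Jin et al. (2026) give such a description for a Gaussian unconditional law and a Gaussian-mixture conditional law. They distinguish *Direction Shift*, *Mode Separation* and *Concentration*. For two components of equal norm, their Theorem 3.3 and Proposition 3.4 exhibit regions from which the most probable component never changes. Their Theorem 3.5 shows that guidance strengthens contraction once one component carries almost all of the posterior. Their model, however, allows any number of components with arbitrary means and weights. Whether selection and concentration still happen only once in that generality is left open. To our knowledge, later work does not settle this either; Appendix A gives the details.

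In this work we count the stages. The starting point is a closed equation for the posterior over components. It gives each mode a *priority* that is affine in one scalar determined by the schedule. Posterior mass moves toward higher priority, up to an error controlled by entropy and by the volume expansion of the flow. Guidance reorders the priorities over time, so a trajectory can pass through the same modes repeatedly. At extreme scales, guidance also erases the initial noise, and almost all trajectories can be made to follow one long unstable orbit.

**Contributions.**

(i) We prove a separation between guided and unguided sampling: $2^{\Omega(K)}$ reversals of commitment for every $\omega>1$, against $O(\log K)$ for $\omega=1$.

(ii) At polynomial scale, we prove upper and lower bounds that match at $K^2/2$.

(iii) We classify the piecewise analytic schedules for which the quadratic lower bound holds.

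## 2 Preliminary

### 2.1 Diffusion Model

We use the noising process $x_t\mid x_0\sim\mathcal N((1-t)x_0,t^2I_d)$ for $t\in[0,1]$. Write $\hat x_t(x)=\mathbb E[x_0\mid x_t=x]$ for the unconditional denoiser and $\hat x^{(y)}_t(x)$ for the denoiser under a condition $y$. The conditional probability flow ODE (Song et al., 2021) is
$$\dot x_t=\frac{x_t-\hat x^{(y)}_t(x_t)}{t}.$$
It runs from $x_1=\xi\sim\mathcal N(0,I_d)$ down to $t=0$, and its marginals are $p_t(\cdot\mid y)$.

### 2.2 Classifier-Free Guidance

The guided ODE has the same initialization and reads
$$
\dot x_t=\frac{x_t-\omega(t)\,\hat x_t^{(y)}(x_t)-(1-\omega(t))\,\hat x_t(x_t)}{t}. \tag{1}
$$
A *schedule* is a piecewise analytic function $\omega:[0,1]\to[1,\bar\omega]$. This means that it has finitely many pieces, each extending analytically to a neighbourhood of its closed interval. Constant, interval and piecewise linear schedules are included. We call
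$$
r(t)=(\omega(t)-1)\,\frac{(1-t)^2}{t^2+(1-t)^2} \tag{2}
$$
the *effective guidance*.

## 3 The Number of Stages in Guided Sampling

We keep the model of Jin et al. (2026, Assumption 3.1).

**Assumption 3.1.** The unconditional law is $\mathcal N(0,I_d)$. The conditional law is $\sum_{k=1}^K\pi_k\mathcal N(\mu_k,\sigma^2I_d)$, with $K\ge2$, $\pi_k>0$ and $0<\sigma<1$. Both denoisers are exact.

Put $v_t=t^2+(1-t)^2\sigma^2$, $\kappa=1-\sigma^2$ and $R=\max_k\|\mu_k\|$. Along a solution of (1), define the responsibilities, their mean and their variance by
$$
w_k(t)\propto\pi_k\,\mathcal N\big(x_t;(1-t)\mu_k,v_tI_d\big),\qquad m=\sum_kw_k\mu_k,\qquad V=\sum_kw_k\|\mu_k-m\|^2 .
$$

**Definition 3.2.** Let $0<\varepsilon<1/2$. A trajectory is *committed* to mode $k$ at time $t$ if $w_k(t)\ge1-\varepsilon$. Its number of *reversals* $N_\varepsilon$ is the largest $N$ such that it is committed at $N+1$ successive times, with consecutive modes distinct. If it never commits, $N_\varepsilon=0$. Its *posterior length* is $\mathcal L=\frac12\int_0^1\|\dot w(t)\|_1\,dt$.

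A trajectory that selects a mode once and stays there has $N_\varepsilon=0$. Each reversal moves the posterior by at least $1-2\varepsilon$ in total variation, so
$$
N_\varepsilon\le \mathcal L/(1-2\varepsilon). \tag{3}
$$
We prove upper bounds for $\mathcal L$ and lower bounds for $N_\varepsilon$. Probabilities and expectations are over the seed $\xi$.

### 3.1 Without Guidance: Logarithmically Many Stages

**Theorem 3.3 (Entropy bound for conditional sampling).** *If $\omega\equiv1$, then for every mixture,*
$$
\mathbb E\,\mathcal L\le H(\pi):=\sum_k\pi_k\log(1/\pi_k)\le\log K .
$$

**Interpretation.** The unguided posterior travels no farther, on average, than the entropy of the label. The bound does not involve the dimension, the means or $\sigma$. The much larger counts below are therefore caused by guidance.

### 3.2 With Guidance: Exponentially Many Stages

**Theorem 3.4 (Exponentially many reversals).** *Fix a constant weight $\omega>1$, an integer $n\ge1$, and $\varepsilon,\delta\in(0,1/2)$. For every sufficiently small $\sigma$, there is a mixture with $K=d=2n+2$ such that*
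$$
\mathbb P\big(N_\varepsilon\ge2^n\big)\ge1-\delta .
$$
*The commitments alternate between the same two modes.*

**Interpretation.** Under Assumption 3.1 alone, the number of stages has no subexponential bound in $K$, however close $\omega$ is to one. The cause is the contraction behind the Concentration stage. It removes the randomness of the seed before the fine structure of the mixture is resolved. Nearly all trajectories then follow a single unstable orbit. Lemma B.3 shows that this can be any finite orbit of a replicator equation with a positive definite payoff matrix.

### 3.3 Polynomial Scale: Quadratically Many Stages

The preceding example needs extreme parameters, as the next bound shows. Let
$$
d_*=\min(d,K),\qquad \Lambda=\log(1+\bar\omega R)+\bar\omega\log(1/\sigma).
$$

**Theorem 3.5 (Upper bound).** *Split $[0,1]$ into $p$ intervals on whose interiors $r$ is monotone, and suppose $r$ is nonconstant on $p'$ of these interiors. For every mixture,*
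$$
\mathbb E\,\mathcal L\le p'\binom K2+(p+1)K+K\,(d_*+2\log K)\,\Lambda . \tag{4}
$$
*Moreover, with $\pi_{\min}=\min_k\pi_k$,*
$$
\mathbb E\,\mathcal L\le 2K+K\big(d_*+4\log(1/\pi_{\min})\big)\Lambda . \tag{5}
$$

**Interpretation.** The priority of mode $k$ is
$$
P_k(r)=(1-\kappa r)\log(1/\pi_k)+\tfrac r2\|\mu_k\|^2 . \tag{6}
$$
These are $K$ lines in the variable $r$, and the leading term of (4) counts their crossings. A constant weight $\omega>1$ has $p=p'=1$. The next theorem shows that almost every crossing can produce a new stage.

**Theorem 3.6 (Matching lower bound).** *Fix $\sigma\in(0,1)$, an integer $B\ge2$, and a schedule for which $r$ is not piecewise constant. There is a constant $C$ such that, for every $n\ge1$, some mixture with $K=Bn+2$ components in dimension $d=3B+2$ has the following properties.*

1. *$R\le K^C$ and $\log(1/\pi_{\min})\le K^C$, and the means are at pairwise distance at least $K$.*
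2. *There are more than $n^2\binom B2$ disjoint deterministic time intervals, each labelled by a mode, with consecutive labels distinct. With probability at least $1-e^{-K}$, throughout every one of these intervals, the labelled mode $k$ has $w_k\ge1-e^{-K}$, and $V\le e^{-K}$.*

**Interpretation.** The Hessian of $\log p_t(\cdot\mid y)$ differs from that of a single component by at most $V/v_t^2$ in norm. On each interval, the local dynamics are therefore those of one Gaussian, up to an exponentially small error. This is the condition that drives the contraction theorem of Jin et al. Thus Concentration itself begins and ends $\Omega(K^2)$ times, already for well-separated modes in dimension eight.

**Corollary 3.7 (Sharp constant).** *Fix $\sigma$ and a constant $\omega>1$. Let $N^*(K,C)$ be the supremum of $\mathbb E N_{1/K}$ over $K$-component mixtures with $d\le C$ and $R\le K^C$. For every $\eta>0$ and every sufficiently large fixed $C$, as $K\to\infty$,*
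$$
\big(\tfrac12-\eta\big)K^2\le N^*(K,C)\le\tfrac12K^2+O(K\log^2K).
$$

### 3.4 Summary across regimes

| Regime | Worst-case expected reversals |
|---|---|
| $\omega=1$, all mixtures | $O(\log K)$ |
| Fixed $\omega>1$ and $\sigma$, bounded $d$, polynomial $R$ | $\Theta(K^2)$, with sharp constant $1/2$ |
| Fixed $\omega>1$, all mixtures | $2^{\Omega(K)}$ |

These results do not contradict the two-component, equal-norm theorems of Jin et al. They limit what can be proved in the full model. Our constructions make use of unequal norms and very unequal weights. By (5), exponentially small weights are necessary for a quadratic count in the second regime, up to logarithmic factors in the exponent. By (4), an exponential count requires $\Lambda$ to be exponential in $K$.

## 4 Methodological Implications

Jin et al. recommend a low–high–low schedule, and Kynkäänniemi et al. (2024) restrict guidance to an interval. One may ask whether such schedules reduce the number of stages.

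**Corollary 4.1 (Classification of schedules).** *Fix $\sigma$, $\varepsilon$ and a schedule. Consider mixtures with $d\le C$ and $R\le K^C$, where $C$ is a sufficiently large constant. Suppose that on each piece of the schedule,*
$$
\omega(t)=1+c\Big(1+\frac{t^2}{(1-t)^2}\Big) \tag{7}
$$
*for a constant $c\ge0$ that may depend on the piece. Then the worst-case value of $\mathbb EN_\varepsilon$ is $O(K\log^2K)$. For every other schedule it is $\Theta(K^2)$.*

Every nontrivial piecewise constant or piecewise linear schedule is in the quadratic class. The exceptional schedules (7) keep the priority order fixed on each piece, and their form does not depend on the mixture or on $\sigma$. Boundedness forces $c=0$ near $t=1$. They therefore begin unguided and, once switched on, decrease within each piece as the noise falls. This is a particular low–high–low shape. The corollary concerns stability of mode selection, and we make no claim about image quality.

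## 5 Conclusion

For $K$ modes, the three-stage description of CFG does not extend to a bounded number of stages. Guidance raises the worst-case count from at most logarithmic to quadratic at polynomial scale, and to at least exponential in general. The quadratic bound has a sharp constant, and the schedules that avoid it are determined exactly. We do not know whether $2^{O(K)}$ is an upper bound at all scales, or what the sharp count is when the means have equal norm.

## Appendix A. Related Work

Pfrommer et al. (2026) also use a Gaussian unconditional law. They obtain the guided density when the means have a common radius and all covariances agree. Cai et al. (2026) develop a stagewise theory for flow matching and CFG, including absorbing neighbourhoods of clusters in the final stage. Those results describe output laws and trapping regions, whereas ours count the commitments along a whole trajectory. Peng and Ma (2026) express the volume change of the guided flow through posterior covariances. We use the same Liouville identity in Theorem 3.5.

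Biroli et al. (2024) and Li and Chen (2024) locate the time at which an unguided sampler selects a class. Bozorgnia (2026) uses the martingale property of the posterior to show that commitments of the unguided *stochastic* sampler are rarely reversed. That argument does not apply to the ODE. Bozorgnia also derives a closed log-odds equation for the unguided ODE with three equally weighted atoms. Lemma B.1(b) is its counterpart for general weights, any $K$ and any schedule.

The replicator equation is classical (Hofbauer & Sigmund, 1998). The polyhedron in Lemma B.2 is a deformed cube in the style of Klee and Minty (1972). Its folding by an iterated tent map follows ideas of Ben-Tal and Nemirovski (2001), Telgarsky (2016) and Yarotsky (2017). Gärtner et al. (2012) used deformed cubes to obtain exponentially long solution paths in learning. The new step here is to make typical guided trajectories follow such a path.

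## Appendix B. Proof of Theorems and Corollaries

All proofs use the following change of variables. Put
$$
\tau=\frac{1-t}{\sqrt{v_t}},\qquad z=\frac{x_t}{\sqrt{v_t}} .
$$
During sampling, $\tau$ increases from $0$ to $1/\sigma$. Primes on functions of $\tau$ denote $d/d\tau$. In this clock $r=(\omega-1)\tau^2/(1+\kappa\tau^2)$, so $0\le\kappa r\le\bar\omega-1$. Define
$$
A(\tau)=\int_0^\tau\frac{\kappa r(\tilde\tau)}{\tilde\tau}\,d\tilde\tau,\qquad a(\tau)=\int_0^\tau\omega e^{A}\,d\tilde\tau,\qquad f=a-\tau e^A,\qquad \psi=\tau e^{-A}f .
$$
Since $1+\kappa/\sigma^2=1/\sigma^2$ and $\omega-1-\kappa r=r/\tau^2$, we have
$$
1\le e^A\le\sigma^{1-\bar\omega},\qquad f'=e^Ar/\tau^2 . \tag{8}
$$

**Lemma B.1.**

*(a) The state satisfies $z'=\omega m-\kappa rz/\tau$ with $z(0)=\xi$. The responsibilities are $w=\operatorname{softmax}(S)$, where*
$$S_k=\log\pi_k+\tau\langle z,\mu_k\rangle-\tfrac{\tau^2}2\|\mu_k\|^2 .$$

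*(b) With $P_k$ as in (6),*
$$
\tau w_k'=w_k\Big(g_k-\sum_jw_jg_j\Big),\qquad g_k=P_k(r)+(1-\kappa r)\log w_k-\frac{\omega\tau^2}{2}\|\mu_k-m\|^2 . \tag{9}
$$

*(c) Suppose $\pi_k\propto e^{b_k}$ and $\mu_k=\mu_0+\nu_k$. Put $c_k=\langle\mu_0,\nu_k\rangle$, $\mathcal T_j(\tau)=\int_0^\tau w_j\,da$ and $Y=\sum_j\mathcal T_j\nu_j$. After dropping a term independent of $k$,*
$$
S_k=b_k+\psi c_k+\tau e^{-A}\langle\xi+Y,\nu_k\rangle-\frac{\tau^2}{2}\|\nu_k\|^2 . \tag{10}
$$

*Proof.* (a) Let $\bar v=t^2+(1-t)^2$. The unconditional denoiser is $(1-t)x/\bar v$, and the conditional denoiser is $(t^2m+(1-t)\sigma^2x)/v$. Hence (1) reads
$$
\dot x=\Big(\omega\frac{\dot v}{2v}+(1-\omega)\frac{\dot{\bar v}}{2\bar v}\Big)x-\frac{\omega t}{v}m .
$$
Now use $\dot\tau=-tv^{-3/2}$ and $\bar v/v=1+\kappa\tau^2$. The formula for $w$ follows by expanding the Gaussian exponent.

(b) Part (a) gives
$$
S_k'=(1-\kappa r)\langle z,\mu_k\rangle+\tau\langle\omega m-\mu_k,\mu_k\rangle . \tag{11}
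$$
Multiply by $\tau$ and substitute
$$\tau\langle z,\mu_k\rangle=S_k-\log\pi_k+\tfrac{\tau^2}2\|\mu_k\|^2,\qquad 2\langle m,\mu_k\rangle=\|m\|^2+\|\mu_k\|^2-\|\mu_k-m\|^2 .$$
The coefficient of $\|\mu_k\|^2$ becomes $\tau^2(\omega-1-\kappa r)/2=r/2$. Thus $\tau S_k'-g_k$ is independent of $k$, which proves (9).

(c) Integrating (a) gives $z=e^{-A}(\xi+a\mu_0+Y)$. Substitute this into $S_k$. ∎

### B.1 Proof of Theorem 3.3

**Proof Sketch.** Equation (9) splits the speed of the posterior into a likelihood term and a variance term. A monotonicity argument bounds the first by the second, and the second integrates to mutual information.

*Proof.* For $\omega=1$, the state $z(\tau)$ has the law of $\tau\mu_J+\zeta$, where $J\sim\pi$ and $\zeta\sim\mathcal N(0,I_d)$ are independent. By (9), $\mathbb E\|w'\|_1$ depends only on this law. We may therefore compute in this Gaussian channel, which is defined for all $\tau\ge0$.

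The I–MMSE identity (Guo et al., 2005) states that $\frac{d}{d\tau}I(\mu_J;\tau\mu_J+\zeta)=\tau\,\mathbb EV$. Consequently,
$$
\int_0^\infty\tau\,\mathbb EV\,d\tau\le H(\pi). \tag{12}
$$

Put $\Delta_k=\mu_k-\mu_J$ and $\ell_k=\tau\langle\zeta,\Delta_k\rangle-\tau^2\|\Delta_k\|^2/2$. Then $w_k\propto\pi_ke^{\ell_k}$, and $\ell_k=\log(w_k/\pi_k)-\log(w_J/\pi_J)$. Let $J'$ be a further draw from $w$. Given the channel output, $J$ and $J'$ are independent with law $w$, and exchanging them changes the sign of $\ell_{J'}$. Since $r=0$, equation (9) yields
$$
\mathbb E\|w'\|_1\le\frac{\mathbb E|\ell_{J'}|}{\tau}+\tau\,\mathbb EV=\frac{2\,\mathbb E(\ell_{J'})_+}{\tau}+\tau\,\mathbb EV . \tag{13}
$$

Fix $J$ and $\zeta$, and set
$$Z=\sum_k\pi_ke^{\ell_k},\qquad D=\sum_k\pi_k\min(e^{\ell_k},1).$$
Each $\ell_k$ is concave in $\tau$ and vanishes at $0$, so $D$ is nonincreasing. Also $0<D\le Z$, with equality $D=Z$ at $\tau=0$ and for all large $\tau$. Using $\ell_k'=\ell_k/\tau-\tau\|\Delta_k\|^2/2$, we obtain almost everywhere
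$$
\sum_{k:\ell_k>0}w_k\Big(\frac{\ell_k}{\tau}-\frac\tau2\|\Delta_k\|^2\Big)=\frac{Z'-D'}{Z}\le\Big(\log\frac ZD\Big)' .
$$
The right side integrates to zero. Taking expectations gives
$$
\int_0^\infty\frac{2\,\mathbb E(\ell_{J'})_+}{\tau}\,d\tau\le\int_0^\infty\tau\,\mathbb E\big[\|\Delta_{J'}\|^2\mathbf 1_{\ell_{J'}>0}\big]\,d\tau\le\int_0^\infty\tau\,\mathbb EV\,d\tau .
$$
The last step uses exchangeability and $\mathbb E\|\Delta_{J'}\|^2=2\,\mathbb EV$. With (12) and (13), this gives $2\,\mathbb E\mathcal L\le2H(\pi)$. ∎

### B.2 Proof of Theorem 3.4

**Proof Sketch.** For vectors $\nu_1,\dots,\nu_K$, consider the replicator equation in logit form,
$$
\frac{dS_k^*}{d\theta}=\sum_j\langle\nu_k,\nu_j\rangle\operatorname{softmax}_j(S^*). \tag{14}
$$
We first build an orbit of (14) that tracks an iterated tent map. A fixed-point argument then places the zero-seed trajectory of CFG on this orbit. Finally, guidance makes typical seeds behave like the zero seed.

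**Lemma B.2.** *Let $K=2n+2$ and $\varepsilon\in(0,1/2)$. There are linearly independent $\nu_1,\dots,\nu_K\in\mathbb R^K$ and a solution $S^*:[-T,0]\to\mathbb R^K$ of (14) with the following property. At $2^n+1$ successive times, $\operatorname{softmax}(S^*)$ gives mass greater than $1-\varepsilon$ alternately to two fixed coordinates.*

*Proof.* Let $\alpha=8^{-n}/3$ and $W\ge4$. For a parameter $y_0\in[0,1]$ and $y=(y_1,\dots,y_n)\in\mathbb R^n$, define affine functions $\ell_1,\dots,\ell_K$ by adding $-\sum_{i=1}^n8^{-i}y_i$ to each of
$$
\pm\alpha\big(y_n-\tfrac12\big),\qquad W(y_i-2y_{i-1}),\qquad W(y_i-2+2y_{i-1})\qquad(1\le i\le n).
$$
Call the last $2n$ functions *walls*. Put $\varphi=\max_k\ell_k$ and $\varphi_\beta=\beta^{-1}\log\sum_ke^{\beta\ell_k}$.

*(A) The minimizer in $y$.* Let $\operatorname{tent}(s)=\min(2s,2-2s)$, and let $y_i^*$ be its $i$th iterate at $y_0$. For any $y$, put
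$$e_i=\operatorname{tent}(y_{i-1})-y_i,\qquad \Sigma=\sum_i8^{-i}|e_i|,\qquad e^-=\max_i\,(-e_i)_+ .$$
The tent map is 2-Lipschitz, so induction gives $|y_i-y_i^*+e_i|\le\sum_{j<i}2^{i-j}|e_j|$. It follows that
$$
\alpha|y_n-y_n^*|\le\frac\Sigma3,\qquad -\sum_i8^{-i}(y_i-y_i^*)\ge\sum_i8^{-i}e_i-\frac\Sigma3\ge\frac{2\Sigma}3-\frac27e^- .
$$
The remaining part of $\varphi$ satisfies
$$
\max\big\{\alpha|y_n-\tfrac12|,\,We^-\big\}\ge\Big(1-\frac1W\Big)\alpha|y_n-\tfrac12|+e^-\ge\alpha|y_n^*-\tfrac12|-\frac{\alpha}{2W}-\frac\Sigma3+e^- .
$$
Adding these estimates gives
$$\varphi(y_0,y)-\varphi(y_0,y^*)\ge\frac\Sigma3-\frac{\alpha}{2W}.$$

Since $\varphi\le\varphi_\beta\le\varphi+\beta^{-1}\log K$, the function $\varphi_\beta$ is coercive in $y$. Its Hessian in $y$ is positive definite: a null direction would give all the $\ell_k$ the same slope, contradicting coercivity. The minimizer $\hat y(y_0)$ is therefore unique and smooth in $y_0$. For large $\beta$,
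$$
|\hat y_n-y_n^*|\le\frac1{2W}+\frac{\log K}{\alpha\beta}\le\frac14 .
$$

*(B) The softmax at the minimizer.* Differentiate in $y$ along $(3,3^2,\dots,3^n)$. The common linear term has slope at least $-3/5$. The terms $\pm\alpha(y_n-\frac12)$ have slope at least $-1/8$, and each wall term has slope at least $W$. At $\hat y$ the average slope under $\operatorname{softmax}(\beta\ell)$ is zero, so the walls have total mass at most $1/W$.

At $y_0=j2^{-n}$, for $0\le j\le2^n$, we have $y_n^*=j\bmod2$. At these points the two other coordinates alternately have mass at least $1-1/W-e^{-\alpha\beta/2}$. Fix $W$ and $\beta$ so that this exceeds $1-\varepsilon$.

*(C) An orbit that tracks the minimizer.* Substitute $y_0=\eta q$. Run the gradient descent flow of $\varphi_\beta(\eta q,y)-q$ in the variables $(q,y)$, starting at $(0,\hat y(0))$. Then $\dot y=-\nabla_y\varphi_\beta$ and $\dot y_0=\eta(1+O(\eta))$.

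On the compact set $\{0\le y_0\le1,\ \|y-\hat y\|\le1\}$, the Hessian in $y$ is at least $cI$ for some $c>0$. Hence
$$
\frac12\frac{d}{d\theta}\|y-\hat y\|^2\le-c\|y-\hat y\|^2+O(\eta)\|y-\hat y\| .
$$
Thus $\|y-\hat y\|=O(\eta)$ while $y_0$ moves from $0$ to $1$. For small $\eta$, the orbit has all the alternations found in (B).

Let $\nu_k$ be $\sqrt\beta$ times the gradient of $\ell_k(\eta q,y)-q$. After reversing time, the logits $\beta(\ell_k-q)$ solve (14). Embed the $\nu_k$ in $\mathbb R^K$ and perturb them slightly to make them linearly independent. The finitely many strict inequalities survive by continuous dependence. ∎

**Lemma B.3.** *Fix a constant $\omega>1$, linearly independent $\nu_1,\dots,\nu_K\in\mathbb R^K$, a solution $S^*$ of (14) on $[-T,0]$, and $\eta,\delta>0$. For every sufficiently small $\sigma$, there are a $K$-component mixture in $\mathbb R^K$ and an increasing time change $\tau(\theta)$ such that, with probability at least $1-\delta$,*
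$$
\sup_{-T\le\theta\le0}\big\|w(\tau(\theta))-\operatorname{softmax}(S^*(\theta))\big\|_\infty\le\eta .
$$

*Proof.* *(A) Regularity of $\psi$.* For constant $\omega$ we have $e^A=(1+\kappa\tau^2)^{(\omega-1)/2}$. By (8), $\psi(\tau)=\kappa^{-1}\Psi(\sqrt\kappa\,\tau)$, where
$$
\Psi(x)=(\omega-1)\,x\,(1+x^2)^{(1-\omega)/2}\int_0^x(1+q^2)^{(\omega-3)/2}\,dq .
$$
For $x>1$, binomial expansion gives
$$\Psi(x)=F_1(x^{-2})+x^{2-\omega}(C_1+C_2\log x)F_2(x^{-2}),$$
where $F_1$ and $F_2$ are convergent power series. The function $\Psi$ is analytic on $\mathbb R$ and nonconstant, so the differentiated expansion has a nonzero leading term $Cx^\gamma(\log x)^j$, with $j\in\{0,1\}$. Hence $\psi'(1/\sigma)\ne0$ for small $\sigma$. As $\sigma\to0$, uniformly for $s\in[1/2,1]$,
$$
\frac{\psi'(s/\sigma)}{\psi'(1/\sigma)}\to s^\gamma,\qquad 1-\kappa r(s/\sigma)\to2-\omega,\qquad e^{-A(s/\sigma)}\to0 . \tag{15}
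$$

*(B) Placing the zero seed on the orbit.* Take $\mu_k=\mu_0+Q\sigma\nu_k$, with $Q$ to be chosen. Apply Lemma B.1(c) with the vectors $Q\sigma\nu_k$. By linear independence, any values $c_1,\dots,c_K$ can be realized by a choice of $\mu_0$. Put
$$s=\sigma\tau,\qquad \bar\nu=\sum_jw_j\nu_j,\qquad \rho=\max_k\|\nu_k\|,\qquad \zeta=e^{-A}(\xi+Y)/Q .$$
Then
$$
S_k=b_k+\psi c_k+Q^2\Big(s\langle\zeta,\nu_k\rangle-\frac{s^2}2\|\nu_k\|^2\Big),\qquad \frac{d\zeta}{ds}=\omega\bar\nu-\frac{\kappa r}{s}\zeta .
$$

First let $\xi=0$. Whatever $b_k$ and $c_k$ are, we have $\|\zeta\|\le\omega\rho s$ and $\|d\zeta/ds\|\le\omega^2\rho$. For $Z$ in the closed ball of radius $\omega\rho$, define $c_k$ and $b_k$ by
$$
\sigma^{-1}\psi'(1/\sigma)\,c_k=Q^2\big(\|\nu_k\|^2-(2-\omega)\langle Z,\nu_k\rangle\big),
$$
$$
b_k=S_k^*(0)-\psi(1/\sigma)\,c_k-Q^2\big(\langle Z,\nu_k\rangle-\tfrac12\|\nu_k\|^2\big).
$$
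The map sending $Z$ to the resulting value of $\zeta$ at $s=1$ is continuous and sends the ball into itself. By Brouwer's theorem it has a fixed point. We use the corresponding mixture, for which $S=S^*(0)$ at $s=1$.

Differentiation gives
$$
\frac{dS_k}{ds}=\sigma^{-1}\psi'(s/\sigma)\,c_k+Q^2\big((1-\kappa r)\langle\zeta,\nu_k\rangle-s\|\nu_k\|^2+\omega s\langle\bar\nu,\nu_k\rangle\big).
$$
Use (15), the choice of $c_k$, and $\zeta=Z+O(1-s)$. On $[1/2,1]$, the right side equals
$$\omega Q^2\big(\langle\bar\nu,\nu_k\rangle+O(1-s)+o(1)\big)\qquad(\sigma\to0),$$
and both error terms are uniform in $Q$.

Set $\theta=\omega Q^2(s-1)$. On $[-T,0]$, the logits solve (14) up to an error $O(Q^{-2})+o(1)$, and they agree with $S^*$ at $\theta=0$. The field in (14) is globally Lipschitz. By Grönwall's inequality, we can fix $Q$ so that the responsibilities are within $\eta/2$ of the target for all small $\sigma$.

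*(C) Typical seeds.* The vector $\xi+Y$ solves an ODE in $s\in[0,1]$ with field $Q\omega e^A\bar\nu$. The Jacobian of this field is $\omega Q^2s\operatorname{Cov}_w(\nu)$, whose norm is at most $\omega Q^2\rho^2$. Replacing the zero seed by $\xi$ therefore changes each logit by at most
$$Q\rho\,e^{-A}\,e^{\omega Q^2\rho^2}\|\xi\| .$$
Since $Q$ is fixed, (15) shows that this tends to zero in probability, uniformly for $s\in[1/2,1]$. ∎

Theorem 3.4 follows by applying Lemma B.3 to the orbit of Lemma B.2, with $\eta$ smaller than the slack in its $2^n+1$ strict inequalities. ∎

### B.3 Proof of Theorem 3.5

**Proof Sketch.** We rank the modes by priority and follow the posterior mean of the rank. It can decrease only when two priority lines cross, or through the entropy and variance terms in (9). The variance term integrates to a log-Jacobian, whose mean is small because trajectories move a bounded distance.

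*Proof.* The responsibilities depend only on the projection of $z$ onto the span of the means. We may therefore assume $d=d_*$.

*(A) Volume expansion.* The variable $\tilde z=e^Az$ solves $\tilde z'=\omega e^Am$, and this field has divergence $\omega\tau V$. By Liouville's formula, the diffeomorphism $\xi\mapsto\tilde z(1/\sigma)$ has log-determinant
$$\mathcal D=\int_0^{1/\sigma}\omega\tau V\,d\tau .$$
By (8), it moves every point by at most $\bar\omega R\sigma^{-\bar\omega}$. The mean of $\mathcal D$ is the gain in differential entropy, and a Gaussian maximizes entropy for a given second moment. Hence
$$
\mathbb E\mathcal D\le\frac d2\log\frac{\mathbb E\|\tilde z(1/\sigma)\|^2}{d}\le d\log\big(1+\bar\omega R\sigma^{-\bar\omega}\big)\le d\Lambda . \tag{16}
$$

*(B) Early times.* Let $\tau_0=1/(1+\bar\omega R)$. On $[0,\tau_0]$ we have $\|z\|\le\|\xi\|+1$. Also $\|w'\|_1$ is the mean absolute deviation of $S'$ under $w$, so it is at most $\max_k|S_k'|$. By (11), $\int_0^{\tau_0}\|w'\|_1\,d\tau\le\|\xi\|+2$. This interval contributes at most $(\sqrt d+2)/2\le K$ to $\mathbb E\mathcal L$.

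*(C) Ranks.* For $\tau\ge\tau_0$, rank the modes from $0$ to $K-1$ by increasing priority, breaking ties by index. For $1\le i\le K-1$, let $I_i$ be the set of modes of rank at least $i$, and let $W_i=\sum_{k\in I_i}w_k$. Put $\Phi=\sum_iW_i\in[0,K-1]$. Between changes of order,
$$
\tfrac12\|w'\|_1\le\sum_i|W_i'|=\Phi'+2\sum_i(-W_i')_+ . \tag{17}
$$

On each of the $p$ intervals, a pair of modes changes order at most once, and it does not change order if $r$ is constant there. The function $\Phi$ is also the sum, over pairs, of the responsibility of the higher-ranked member. Each exchange therefore changes $\Phi$ by at most one. Thus
$$
\int_{\tau_0}^{1/\sigma}\Phi'\,d\tau\le p(K-1)+p'\binom K2 .
$$

By (9), $\tau W_i'=\operatorname{Cov}_w(\mathbf 1_{I_i},g)$. The priority term contributes a nonnegative covariance, because $I_i$ contains the largest priorities. For any $X\ge0$, we have $|\operatorname{Cov}_w(\mathbf 1_{I_i},X)|\le\sum_kw_kX_k$. Apply this to $X_k=-\log w_k$ and to $X_k=\|\mu_k-m\|^2$. We obtain
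$$
(-W_i')_+\le\frac{1+\kappa r}{\tau}\log K+\frac{\omega\tau V}{2}.
$$
By (8), $\int_{\tau_0}^{1/\sigma}(1+\kappa r)\,d\tau/\tau\le\Lambda$. The last term of (17) therefore integrates to at most $K(2\Lambda\log K+\mathcal D)$. Combining this with (16) and (B) proves (4).

For (5), rank the modes by $\|\mu_k\|$ instead. This order never changes, and the term $r\|\mu_k\|^2/2$ contributes a nonnegative covariance. Bound the other part of $P_k$ using $X_k=\log(1/\pi_k)$. This replaces $\log K$ above by $\log K+\log(1/\pi_{\min})\le2\log(1/\pi_{\min})$. ∎

### B.4 Proof of Theorem 3.6

**Proof Sketch.** We arrange the modes in $B$ blocks on widely separated scales. In a short time window, weights and norms give each logit the shape of a prescribed parabola. Each mode outside the first block leads once while its parabola is positive. During that time it displaces the trajectory so that all modes in lower blocks lead again, one after another. Two auxiliary modes prepare the initial state.

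*Proof.* We write $O^*(X)$ for a quantity bounded in absolute value by $K^{C'}X$, where $C'$ depends only on $B$, $\sigma$ and the schedule. These factors do not depend on the parameter $\Gamma$ introduced below. We take $\Gamma$ to be a sufficiently large fixed power of $K$.

*(A) The planned itinerary.* The *block modes* are the pairs $k=(l,i)$ with $1\le l\le B$ and $1\le i\le n$. Write $l(k)=l$. There is one *round* for each mode $(l,i)$ with $l\ge2$, taken in lexicographic order. That round visits
$$
(l,i);\quad (l-1,1),\dots,(l-1,n);\quad\dots;\quad(1,1),\dots,(1,n).
$$
Each visit occupies a unit slot of an auxiliary time $s\in[0,T]$. A round of block $l$ has length $\lambda_l=1+(l-1)n$, so
$$T=n(B-1)+n^2\binom B2 .$$
Consecutive visits are to distinct modes. Let $U_j(s)$ be the time allotted to mode $j$ up to $s$.

Let $s_{l,i}$ be the start of round $(l,i)$, and set $s_{1,i}=i-n-1$. Then $s_{l,i+1}-s_{l,i}=\lambda_l$ for every $l$. With $\mathbf e_i=(1,i,i^2)$, define
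$$
q_{l,i}(s)=(s-s_{l,i})(s_{l,i}+1-s),\qquad \hat q_{l,i}(s)=q_{l,i}(s)+\Big\langle\mathbf e_i,\sum_{j:\,l(j)>l}U_j(s)\,\mathbf p_{j,l}\Big\rangle .
$$

We choose the vectors $\mathbf p_{j,l}\in\mathbb R^3$ in the order of the rounds. Suppose round $j$ traverses block $l<l(j)$ during $[\bar s,\bar s+n]$. From $\bar s$ to the end of that round, the vector sum above is constant, and it equals $\mathbf p_{j,l}$ plus terms already chosen. We can therefore add any quadratic polynomial in $i$ to $q_{l,i}$ there. The difference $q_{l,i+1}-q_{l,i}$ is $2\lambda_ls$ plus an affine function of $i$. So we can arrange, on that part of the round,
$$
\hat q_{l,i+1}(s)-\hat q_{l,i}(s)=2\lambda_l(s-\bar s-i),\qquad \hat q_{l,n}(\bar s+n)=0 . \tag{18}
$$

The required vector sum is $O^*(1)$. Its increment over round $j$ is $\mathbf p_{j,l}+\sum_{j':\,l<l(j')<l(j)}\mathbf p_{j',l}$. Induction on $l(j)\le B$ gives $\|\mathbf p_{j,l}\|=O^*(1)$.

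We claim that if $\operatorname{dist}(s,\mathbb Z)\ge\eta$ and mode $k$ is planned at $s$, then
$$
\hat q_k\ge\frac\eta2,\qquad \hat q_j\le\hat q_k-\frac\eta2\ \ \big(j\ne k,\ l(j)=l(k)\big),\qquad \hat q_j\le-\frac\eta2\ \ \big(l(j)>l(k)\big). \tag{19}
$$
To check this, consider a round of block $l_0$.

- If $l(j)\ge l_0$, then $\hat q_j=q_j$. This is at least $\eta/2$ in the opening slot of round $j$, and at most $-\eta$ elsewhere.
- If $l<l_0$, then (18) makes $(l,i)$ the maximizer within block $l$ during its slot, with margin at least $2\eta$. After $\bar s+n$, the maximizer is $(l,n)$. From $\bar s$ to the end of the round, $\hat q_{l,n}$ has slope $2s_{l,n}+1-2s\le-1$, and it vanishes at $\bar s+n$. The maximum over block $l$ is therefore at least $\eta$ while the block is traversed, and at most $-\eta$ for the rest of the round.

Together these prove (19).

*(B) The available functions of time.* Let $\mathcal F=\operatorname{span}\{e^A/\tau,\ f,\ 1\}$, and let $u=\kappa f-e^A/\tau\in\mathcal F$. By (8),
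$$
u'=e^A/\tau^2>0,\qquad df/du=r .
$$
By hypothesis there is a point $\tau_1$, interior to a piece of the schedule, with $r'(\tau_1)\ne0$. Put $\tilde a=a-a(\tau_1)$. Suitable multiples of
$$u-u(\tau_1)\qquad\text{and}\qquad f-f(\tau_1)-r(\tau_1)\big(u-u(\tau_1)\big)$$
then equal $\tilde a+O(\tilde a^2)$ and $\tilde a^2+O(|\tilde a|^3)$, respectively.

Set
$$\Pi=1+\max_{i,j,l}|\langle\mathbf e_i,\mathbf p_{j,l}\rangle|,\qquad \eta_l=(80KT\Pi)^{-l},\qquad h=c\,\eta_B/T^3,$$
where $c>0$ is a small constant. Identify $s=\tilde a/h$, and call $0\le s\le T$ the *window*. The two expansions approximate each $q_k(s)$ with error $O(hT^3)$. We obtain $F_k\in\mathcal F$, with coefficients $O^*(1)$, such that $|F_k-q_k|\le\eta_B/32$ in the window.

The continuous function $\psi$ vanishes until guidance first turns on, which happens before $\tau_1$, and is positive afterwards. By piecewise analyticity, $\psi'>0$ on a short interval after this onset. Beyond that interval, $\psi$ has a positive lower bound. Choosing $\tau_0\in(0,\tau_1)$ just after the onset therefore gives a constant $c_0>0$ with
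$$
\frac{\psi(\tau)-\psi(\tau_0)}{\tau-\tau_0}\ge c_0\qquad\text{for all }\tau\ne\tau_0 . \tag{20}
$$

*(C) The mixture.* Add two modes, $\star$ and $\circ$. Put
$$\hat F_k=\Gamma^{4l(k)}F_k\ \text{ for block modes},\qquad \hat F_\circ=\Gamma^{4B+4}\big(u(\tau_1)-u\big).$$
For $k\ne\star$, define $b_k,c_k,\gamma_k$ by $\hat F_k=b_ke^A/\tau+c_kf+\gamma_k$. All these coefficients are bounded by $M=\Gamma^{4B+5}$. Set $b_\star=M^5\psi(\tau_0)$ and $c_\star=-M^5$.

For $k=(l,i)$, define $\tilde\nu_k\in(\mathbb R^3)^B$ by its components:

- component $l$ is $\Gamma^{2l-1}\mathbf e_i$;
- component $l'<l$ is $\Gamma^{2l'+1}\mathbf p_{k,l'}/h$;
- the remaining components are zero.

Let $\tilde\nu_\circ=0$. In $\mathbb R\times\mathbb R\times(\mathbb R^3)^B$, put
$$
\mu_0=(0,M^5,0),\qquad \nu_\star=\Big(\frac{M}{a(\tau_0)},-1,0\Big),\qquad \nu_k=\Big(\frac{\gamma_k}{M},\frac{c_k}{M^5},\tilde\nu_k\Big)\quad(k\ne\star).
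$$
Take $\mu_k=\mu_0+\nu_k$ and $\pi_k\propto e^{b_k}$. Then $\langle\mu_0,\nu_k\rangle=c_k$, as Lemma B.1(c) requires. The means are at pairwise distance at least $\Gamma$, and $R$ and $\log(1/\pi_{\min})$ are $O^*(M^5)$. This proves the first assertion.

For $k=(l,i)$ and any $j\ne\star$, the definitions give
$$
\|\nu_k\|=O^*(\Gamma^{2l-1}),\qquad \Gamma^{-4l}\langle\nu_k,\nu_j\rangle=h^{-1}\langle\mathbf e_i,\mathbf p_{j,l}\rangle+O^*(\Gamma^{-2}), \tag{21}
$$
where we set $\mathbf p_{j,l}=0$ unless $j$ is in a block above $l$.

*(D) Before the window.* Assume $\|\xi\|\le\sqrt d+\sqrt{2K}$. By Gaussian concentration, this has probability at least $1-e^{-K}$. By (10),
$$S_\star=M^5\big(\psi(\tau_0)-\psi\big)+O^*(M^2),\qquad S_k=O^*(M^2)\quad(k\ne\star).$$
By (20), $|w_\star-\mathbf 1_{\tau<\tau_0}|\le Ke^{-M}$ whenever $|\tau-\tau_0|\ge M^{-2}$. For $\tau\ge\tau_0$, it follows that $\mathcal T_\star=a(\tau_0)+O^*(M^{-2})$. Hence
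$$\mathcal T_\star\langle\nu_\star,\nu_k\rangle=\gamma_k+O^*(1)\qquad(k\ne\star).$$
Thus the mode $\star$ supplies the constant terms of the functions $\hat F_k$.

Put $G_k=e^AS_k/\tau$. For $\tau\ge\tau_0$, equations (10) and (21) give $G_\circ=\hat F_\circ+O^*(1)$ and, for $k=(l,i)$,
$$
\Gamma^{-4l}G_k=F_k+\sum_{j:\,l(j)>l}\langle\mathbf e_i,\mathbf p_{j,l}\rangle\frac{\mathcal T_j}{h}+O^*(\Gamma^{-2}). \tag{22}
$$
In particular $G_k=O^*(\Gamma^{4l})$, because $\sum_j\mathcal T_j=a$ is bounded.

On $[\tau_0,1/\sigma]$, the factor $\tau e^{-A}$ is bounded below. So any mode that trails another by $\Gamma^2$ in $G$ has responsibility at most $e^{-\Gamma}$. When $|\tau-\tau_1|\ge1/\Gamma$, the quantity $|\hat F_\circ|$ is at least a constant times $\Gamma^{4B+3}$. Therefore:

- every block mode has responsibility at most $e^{-\Gamma}$ on $[\tau_0,\tau_1-1/\Gamma]$;
- both auxiliary modes have responsibility at most $e^{-\Gamma}$ after $\tau_1+1/\Gamma$.

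Together with the estimate for $w_\star$, this gives $\mathcal T_j(\tau_1)=O^*(1/\Gamma)$ for every block mode $j$.

*(E) Inside the window.* We prove by descending induction on $l$ that, throughout the window,
$$
|\Gamma^{-4l}G_k-\hat q_k|\le\eta_l/8\qquad\text{for all }k\text{ in block }l . \tag{23}
$$
For $l=B$, this follows from (22), whose sum is empty.

Suppose (23) holds for all blocks from $l$ upward. Take $s$ with $\operatorname{dist}(s,\mathbb Z)\ge\eta_l$, and let $k$ be the mode planned at $s$. For large $\Gamma$, this time is after $\tau_1+1/\Gamma$. There are two cases.

- *Case $l(k)\ge l$.* By (19) and (23), $G_k$ exceeds zero, and exceeds every other $G_j$ in its own or a higher block, by at least $\Gamma^{4l(k)}\eta_l/4$. Modes in lower blocks have $G_j=O^*(\Gamma^{4l(k)-4})$. Hence $w_k\ge1-Ke^{-\Gamma}$.
- *Case $l(k)<l$.* Every mode $j$ with $l(j)\ge l$ has $G_j\le-\Gamma^{4l}\eta_l/4$, while $G_k=O^*(\Gamma^{4l-4})$. Hence $w_j\le e^{-\Gamma}$.

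The excluded values of $s$ have measure $2T\eta_l$, and $d(\mathcal T_j/h)/ds=w_j$. So for $l(j)\ge l$,
$$
|\mathcal T_j/h-U_j|\le2T\eta_l+O^*(1/\Gamma)\le5T\eta_l
$$
throughout the window. If $l\ge2$, then (22) bounds the error in block $l-1$ by
$$
\frac{\eta_B}{32}+5KT\Pi\,\eta_l+O^*(\Gamma^{-2})\le\frac{\eta_{l-1}}8 .
$$
This completes the induction.

The first case, applied with $l=1$, shows that the planned mode has responsibility at least $1-Ke^{-\Gamma}$ on the middle third of each of the $T$ slots. There $V\le4R^2Ke^{-\Gamma}$. Since $R$ is polynomial in $\Gamma$, both errors are at most $e^{-K}$ when $\Gamma$ is a large enough power of $K$. ∎

### B.5 Proof of Corollaries 3.7 and 4.1

*Proof.* When $\sigma$ and the schedule are fixed, $d\le C$ and $R\le K^C$, we have $\Lambda=O(\log K)$. Then (3) and (4) give
$$
\mathbb EN_\varepsilon\le\frac{p'\binom K2+O(K\log^2K)}{1-2\varepsilon}.
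$$
A constant weight $\omega>1$ has $p'=1$. By (2), the schedules (7) are exactly those with piecewise constant $r$, and they have $p'=0$. Every other schedule has finite $p'$, by piecewise analyticity. This proves all the upper bounds.

For the lower bounds, apply Theorem 3.6 with $n=\lfloor(K-2)/B\rfloor$. Split the mode $\star$ into identical copies if needed to have exactly $K$ components; this does not change the flow. For $\varepsilon\ge e^{-K}$,
$$
\mathbb EN_\varepsilon\ge(1-e^{-K})\,n^2\binom B2=\Big(\frac12-\frac1{2B}-o(1)\Big)K^2 .
$$
Take $B\ge2$ with $B>1/\eta$ for Corollary 3.7, and $B=2$ for Corollary 4.1. ∎
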